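# Generating sums in constant worst-case time

Claude

*Autonomous unpublished manuscript*

### ABSTRACT.

We give an exact generator for the sum of $n$ iid uniform random variables whose time, in unit-cost real arithmetic with elementary functions, is bounded by an absolute constant on every run. For $n\ge 50$ it is a loop-free function of three uniform variates, and it never evaluates the density of the sum. Given a black box for the complex moment generating function and its first two derivatives, the same generator is exact for all log-concave summands when $n\ge 10^4$. It is also exact, for large $n$, for a regular class that includes multimodal densities. Two lower bounds show that neither the black box nor the regularity assumption can simply be dropped.

### INTRODUCTION.

Let $S_n=X_1+\cdots+X_n$, where the $X_i$ are iid with density $f$. For uniform $f$, Devroye (1988) showed that $S_n$ can be generated exactly in expected time bounded uniformly in $n$; see also section XIV.4 of Devroye (1986). His guarantee concerns the average only. The number of rejection steps is unbounded, and when the squeeze tests fail, the density $f_n$ of $S_n$ has to be computed from an alternating sum with order $n$ terms. In this note we obtain a bound that holds on every run.

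Loop-free generators are the "one-liners" of Devroye (1996). Two recent papers on them are closest to our problem, and both use the acceptance-complement method of Kronmal and Peterson (1981). Devroye (2026) handles every log-concave density with known mode by a fixed number of density evaluations. This applies to $S_n$, but the evaluations of $f_n$ then cost order $n$. Greaves (2026) obtains loop-free generators for the gamma, Poisson and binomial families. He replaces the acceptance probability by a bounded unbiased estimate, taken from special contour integrals with positive integrands. We borrow his randomized acceptance step. We know of no such integral for sums of uniforms, and of no earlier generator for these sums with bounded worst-case time.

The difficulty is that an estimate of $f_n(x)$ must be nonnegative on every run, even in the far tails, where $f_n(x)$ is minute. Fourier inversion through the saddlepoint has the necessary relative accuracy, but finding the saddlepoint means solving a transcendental equation. We avoid the equation by generating the saddlepoint itself and computing $S_n$ from it.

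Theorem 1 gives the generator for uniform summands. Theorem 2 shows that it remains exact for log-concave and other regular summands, above explicit thresholds for $n$, if the moment generating function is available. Theorem 3 shows that about $n$ queries are needed in the worst case when either that access or the regularity is missing.

### THE GENERAL STRATEGY.

Real numbers are stored exactly. One time unit is charged for a uniform variate, an arithmetic operation, a comparison, or an evaluation of the square root, exp, log, a trigonometric function or its inverse. We use no tables and extract no digits. Following Devroye (1988), let $R$ be the number of uniform variates consumed, and let $N$ be $n$ times the number of evaluations of $f_n$. He obtains $E(R)=O(1)$ and $E(N)=O(\sqrt{\log n}/n)$. For uniform summands, we will have:

A. The total time is at most an absolute constant, for every $n$ and on every run.

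B. $N=0$ always, and $R=3$ for all $n\ge 50$.

We describe the method for general $f$, normalized from here on to have mean 0 and variance 1. Let $M(\zeta)=E(e^{\zeta X_1})$, and assume that the interval $\Theta=\{\theta\in\mathbb R: M(\theta)<\infty\}$ is open. On $\Theta$, put

$$K=\log M,\qquad m=K',\qquad \sigma^2=K'',\qquad I(\theta)=\theta m(\theta)-K(\theta)=\int_0^\theta x\sigma^2(x)\,dx .$$

The tilted density $e^{\theta x}f(x)/M(\theta)$ has mean $m(\theta)$ and variance $\sigma^2(\theta)$. Let $\xi_\theta$ be a random variable with this density, standardized. Its characteristic function is

$$\chi_\theta(s)=e^{-is\,m(\theta)/\sigma(\theta)}\,\frac{M(\theta+is/\sigma(\theta))}{M(\theta)} .$$

We assume that $\chi_\theta^n$ is integrable. This will be clear in each case treated below.

If $x$ is interior to the convex hull of the support of $f$, then $K(\theta)-\theta x\to\infty$ at both ends of $\Theta$. At a finite end this follows from Fatou's lemma, and at an infinite end from the presence of mass on both sides of $x$. At the minimum, $m(\theta)=x$. Since $m$ is strictly increasing, the equation

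$$S_n=n\,m(Z/\sqrt n)$$

defines a random variable $Z$ with probability one. It suffices to generate $Z$.

Write $\theta=z/\sqrt n$. The density of $Z$ is $h(z)=\sqrt n\,\sigma^2(\theta)f_n(nm(\theta))$. The sum of $n$ tilted variables has density $e^{\theta x-nK(\theta)}f_n(x)$, and Fourier inversion at its mean $x=nm(\theta)$ gives

$$h(z)=\frac{g(z)}{2\pi}\int \operatorname{Re}\chi_\theta^n(t/\sqrt n)\,dt,\qquad g(z)=\sigma(\theta)e^{-nI(\theta)} . \tag{1}$$

This identity is classical. It underlies the saddlepoint approximation of Daniels (1954) and the formula of Barndorff-Nielsen (1983) for the density of a maximum likelihood estimator. For uniform bounds on the relative error of that approximation, see Jensen (1988, 1991). We need something more, namely bounds on a one-point estimate of the integral.

Let $T$ have the Cauchy density $3/(\pi(9+t^2))$, and define

$$D(z,t)=\operatorname{Re}\chi_\theta^n(t/\sqrt n)-e^{-t^2/2},$$

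$$W(z,t)=1+\frac{\sqrt{2\pi}}{6}(9+t^2)D(z,t),\qquad H(z,t)=g(z)W(z,t).$$

Set $H=0$ when $\theta\notin\Theta$. By (1),

$$E\,H(z,T)=\sqrt{2\pi}\,h(z). \tag{2}$$

We compare $H$ with two functions that do not depend on $n$:

$$r(z)=\frac13\Big(1-\frac{z^2}{5}\Big)_+,\qquad q(z)=\frac{\sqrt{2\pi}}{(2+z^2)^{3/2}} .$$

Here $q/\sqrt{2\pi}$ is Student's density with two degrees of freedom.

**Lemma 1.** *If $f$ is uniform on $[-\sqrt3,\sqrt3]$ and $n\ge50$, then*

$$r(z)\le H(z,t)\le r(z)+q(z)\qquad\text{for all real } z,t. \tag{3}$$

### THE ALGORITHM.

**Acceptance-complement method for the saddlepoint.**

> [GENERATOR.]
>
> Generate independent uniform $(0,1)$ variates $U_1,U_2,U_3$.
>
> $Z\leftarrow (2U_1-1)/\sqrt{2U_1(1-U_1)}$
>
> $T\leftarrow 3\tan(\pi(U_2-1/2))$
>
> $A\leftarrow (H(Z,T)-r(Z))/q(Z)$
>
> IF $U_3>A$ THEN $V\leftarrow (U_3-A)/(1-A)$ and $Z\leftarrow 2\sqrt5\,\sin\big(\tfrac13\arcsin(2V-1)\big)$
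>
> RETURN $n\,m(Z/\sqrt n)$

In the uniform case everything is elementary. Put

$$u=\sqrt3\,\theta,\qquad L=\coth u-\frac1u,\qquad v=\sqrt{\frac1{u^2}-\frac1{\sinh^2u}} .$$

Then $M(\theta)=\sinh(u)/u$, $m=\sqrt3L$, $\sigma=\sqrt3v$, and, with $\tau=s/v$,

$$g(z)=\sqrt3\,v\Big(\frac{e^{-uL}\sinh u}{u}\Big)^n,\qquad 
\chi_\theta(s)=e^{-i\tau L}\,\frac{\cos\tau+i\coth u\,\sin\tau}{1+i\tau/u}. \tag{4}$$

Values at $u=0$ are defined by continuity. Complex $n$-th powers are computed in polar form, in constant time. For uniform $[-1,1]$ summands, one returns $nL$, evaluated at the final $Z$.

**Theorem 1.** *Whenever (3) holds, the algorithm returns a variate distributed exactly as $S_n$. In particular, it is exact for uniform summands when $n\ge50$. Combined with direct summation for $n<50$, it has properties A and B.*

**Proof of Theorem 1.** The first $Z$ has density $q/\sqrt{2\pi}$ and $T$ has the required Cauchy density, both by inversion. By (3), $0\le A\le1$. By (2), the first $Z$ is kept and lies in $dz$ with probability

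$$\frac{q(z)}{\sqrt{2\pi}}\cdot\frac{E\,H(z,T)-r(z)}{q(z)}\,dz=\Big(h(z)-\frac{r(z)}{\sqrt{2\pi}}\Big)dz .$$

It is therefore replaced with probability $\int r/\sqrt{2\pi}$. Given that it is replaced, $V$ is uniform.

The distribution function of the density proportional to $r$ equals $\frac12+\frac14(3x-x^3)$ at $\sqrt5\,x$, for $|x|\le1$. When $x=2\sin\alpha$, this is $\frac12(1+\sin3\alpha)$. Hence the replacement has density proportional to $r$, and the two contributions add up to $h$. The claims about uniform summands follow from Lemma 1 and (4). ∎

The mixture method of Devroye (1988) inherits this guarantee. Let $f$ be a given mixture of $k$ uniform densities. The numbers of summands from the $k$ components are multinomial, and can be obtained from $k-1$ binomial variates. Greaves (2026, Theorem 12) gives a loop-free generator for all binomial laws. Thus $S_n$ can be generated in worst-case time $O(k)$, uniformly in $n$.

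### PROOF OF LEMMA 1.

We will use the inequality

$$(1+\tau^2/3)\sin^2\tau\le\tau^2 . \tag{5}$$

It is obvious for $\tau^2\ge3/2$. For smaller $\tau^2$, the product formula for the sine gives $(\sin\tau/\tau)^2\le e^{-\tau^2/3}\le(1+\tau^2/3)^{-1}$.

**Lemma 2.** *For the uniform density and all real $\theta$ and $s$,*

$$\frac1{1+\theta^2}\le\sigma^2(\theta)\le1,\qquad |\chi_\theta(s)|^2\le\frac1{1+s^2},\qquad E|\xi_\theta|^3\le3 .$$

**Proof of Lemma 2.** By continuity we may take $\theta\neq0$. Write $\sinh^2u=\sum_{k\ge1}c_ku^{2k}$, where $c_k=2^{2k-1}/(2k)!$. From $\sinh^2u\ge u^2+u^4/3$ we get $v^2\ge1/(3+u^2)$. From $3c_{k+1}\le c_k$ we get $(3-u^2)\sinh^2u\le3u^2$, that is, $v^2\le1/3$. This proves the first claim.

By (4),

$$|\chi_\theta(s)|^2=\frac{1+\sin^2\tau/\sinh^2u}{1+\tau^2/u^2}.$$

Since $v^2\le1/3$, inequality (5) yields

$$\Big(1+\frac{\sin^2\tau}{\sinh^2u}\Big)(1+v^2\tau^2)\le1+v^2\tau^2+\frac{\tau^2}{\sinh^2u}=1+\frac{\tau^2}{u^2}.$$

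As $s=v\tau$, this is the second claim.

Finally, $|\chi_\theta(s)|^2=1-s^2+(E\xi_\theta^4+3)s^4/12+o(s^4)$ as $s\to0$. The second claim therefore forces $E\xi_\theta^4\le9$, and the Cauchy-Schwarz inequality gives $E|\xi_\theta|^3\le3$. ∎

In the remainder we write $y=t^2$ and $c=\chi_\theta(t/\sqrt n)$.

**Lemma 3.** *For any $f$, if $E|\xi_\theta|^3\le3$, $n\ge2$ and $y\le2n$, then*

$$D\ge-\frac{y^2}{4n}e^{-y/2}-\frac{y^3}{8n}|c|^{n-2}.$$

**Proof of Lemma 3.** Let $c=\alpha+i\beta$. The inequalities $\cos x\ge1-x^2/2$ and $|\sin x-x|\le|x|^3/6$ give

$$\alpha\ge1-\frac{y}{2n}\ge0,\qquad \beta^2\le \frac{y^3}{4n^3}.$$

The function $x\mapsto\operatorname{Re}(\alpha+ix)^n$ has derivative zero at the origin. For $|x|\le|\beta|$, its second derivative is at most $n^2|c|^{n-2}$ in absolute value. Thus $\operatorname{Re}c^n\ge\alpha^n-y^3|c|^{n-2}/(8n)$. It remains to note that

$$e^{y/2}\alpha^n\ge\Big(1+\frac y{2n}\Big)^n\Big(1-\frac y{2n}\Big)^n\ge1-\frac{y^2}{4n}.\qquad∎$$

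**Lemma 4.**

(i) $r(z)\le0.62\,e^{-0.51z^2}$ *for all $z$.*

(ii) $1.08\,e^{-0.47z^2}\le r(z)+q(z)$ *for $|z|\le2$.*

(iii) $1.08\,e^{-0.47z^2}\le q(z)$ *for $|z|=2$.*

**Proof of Lemma 4.** Put $x=z^2$. The maximum of $(1-x/5)e^{0.51x}$ is $e^{1.55}/2.55<1.85$, which gives (i).

The maximum of $(2+x)^{3/2}e^{-0.47x}$ is $(150/47)^{3/2}e^{-0.56}<1.3\sqrt{2\pi}$. Hence

$$1.08\,e^{-0.47x}-q(z)\le(1.08-1/1.3)\,e^{-0.47x}\le\tfrac13e^{-0.47x}.$$

Since $e^{-1.88}<1/5$, convexity gives $e^{-0.47x}\le1-x/5$ on $[0,4]$. This proves (ii).

For (iii), observe that $1.08\,e^{-1.88}<0.165$ and $q(2)>0.17$. ∎

**Proof of Lemma 1.** We first bound $W$. Let $P=(1+y/n)^{-n/2}$ and $B=(1+y/50)^{-24}$. The quantity $(1/2-1/n)\,n\log(1+y/n)$ is nondecreasing in $n\ge2$. By Lemma 2, for $n\ge50$,

$$|c|^{n-2}\le B,\qquad |c|^n\le P\le B,\qquad e^{-y/2}\le P .$$

From $\log(1+x)\ge x-x^2/2$ we get $e^{-y/2}\ge P(1-y^2/(4n))$, and so $D\le y^2B/200$. In the other direction,

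$$D\ge-\Big(\frac{y^2}{200}+\frac{y^3}{400}\Big)B .$$

For $y\le2n$ this follows from Lemma 3. For $y>2n\ge100$ it follows from $D\ge-2B$.

The function $y^kB$ is maximal at $y=50k/(24-k)$. For $k=2,3,4$, the maxima are less than $2.6$, $14.8$ and $126$, respectively. As $\sqrt{2\pi}/6<0.418$,

$$W-1\le0.418\cdot\frac{9\cdot2.6+14.8}{200}<0.08,$$

$$1-W\le0.08+0.418\cdot\frac{9\cdot14.8+126}{400}<0.36 .$$

Thus $0.64\le W\le1.08$.

Next we bound $g$. Lemma 2 gives $\frac12\log(1+\theta^2)\le I(\theta)\le\theta^2/2$ and $e^{-\theta^2/2}\le\sigma(\theta)\le1$. Therefore

$$e^{-0.51z^2}\le g(z)\le G(z),\qquad\text{where } G(z)=(1+z^2/50)^{-25}.$$

The lower bound in (3) follows from Lemma 4(i). For $|z|\le2$ we have $G(z)\le e^{-0.48z^2}$, because $\log(1+x)\ge0.96x$ on $[0,0.08]$. Lemma 4(ii) then gives the upper bound in this range.

For $|z|\ge2$, the derivative of $\log(G/q)$ with respect to $z^2$ is

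$$\frac{1.5}{2+z^2}-\frac{25}{50+z^2}<0 .$$

By Lemma 4(iii), $H\le1.08\,G\le q$ in this range. ∎

### AN EXTENSION TO OTHER SUMMANDS.

Suppose that a black box returns $M$, $M'$ and $M''$ at any complex point whose real part is in $\Theta$, and reports divergence elsewhere. The algorithm makes at most three calls. One further call, at the origin, supplies the mean and variance needed to normalize $f$. Only (3) has to be checked.

For $\kappa\ge3$, call $f$ *$\kappa$-regular* if $\Theta$ is open and

$$E|\xi_\theta|^3\le\kappa,\qquad|\chi_\theta(s)|\le(1+s^2)^{-1/\kappa}\qquad(\theta\in\Theta,\ s\in\mathbb R).$$

This property is invariant under affine changes of variable.

**Theorem 2.** *The algorithm, with unchanged constants, returns a variate distributed exactly as $S_n$ in each of the following cases:*

(a) *$f$ is log-concave and $n\ge10^4$;*

(b) *$f$ is $\kappa$-regular and $n\ge3\cdot10^4\kappa^7$.*

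*Every run uses three uniform variates, at most four calls to the black box, and a number of other operations bounded by an absolute constant.*

Devroye (2026, Theorem 1) generates one variate from any log-concave density in bounded worst-case time, given a mode and a black box for $f$. If these are also available, we can sum such variates when $n<10^4$. The worst-case time is then bounded uniformly over all $n$ and all log-concave densities.

The first lemma takes care of $g$. Its control of $1/\sigma$ through the third moment is the familiar self-concordance argument; see Bubeck and Eldan (2019) for log-concave laws.

**Lemma 5.** *Suppose that $\Theta$ is open, that $E|\xi_\theta|^3\le0.03\sqrt n$ for all $\theta\in\Theta$, and that $|W-1|\le0.04$ wherever $W$ is defined. Then (3) holds.*

**Proof of Lemma 5.** Put $\lambda(z)=1/\sigma(z/\sqrt n)$ and $b=0.015$. Since $K'''=\sigma^3E\xi_\theta^3$, we have $\lambda'=-E\xi_\theta^3/(2\sqrt n)$. Hence $|\lambda'|\le b$ and $|\lambda(z)-1|\le b|z|$.

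The interval $\sqrt n\,\Theta$ contains $[-\sqrt5,\sqrt5]$. Otherwise $\sigma$, and therefore $K$, would stay bounded up to a finite end of $\Theta$. By Fatou's lemma, that end would belong to $\Theta$, which is open. Thus (3) is trivial outside $\sqrt n\,\Theta$. Inside it, $H\ge0$ and

$$g(z)=\frac1{\lambda(z)}\exp\Big(-\int_0^z\frac{x\,dx}{\lambda^2(x)}\Big).$$

For $|z|\le\sqrt5$ we have $|\lambda-1|\le0.034$, so that

$$H\ge\frac{0.96}{1.034}\,e^{-0.54z^2}\ge\frac{0.96\,e^{-0.15}}{1.034}\,e^{-0.51z^2}\ge0.62\,e^{-0.51z^2}.$$

Lemma 4(i) gives the lower bound in (3).

For $|z|\le2$ we have $|\lambda-1|\le0.03$, so that

$$H\le1.04\,g(z)\le\frac{1.04}{0.97}\,e^{-0.47z^2}\le1.08\,e^{-0.47z^2},$$

and Lemma 4(ii) applies.

For $z\ge2$, put $x=z/\lambda(z)\ge z/(1+bz)>1.9$. Then

$$z(\log g)'(z)\le bx-x^2<-3<z(\log q)'(z).$$

So $g/q$ decreases there, and $H\le1.04\,g\le q$ by Lemma 4(iii). The case $z\le-2$ is symmetric. ∎

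**Lemma 6.** *If $f$ is log-concave, then $\Theta$ is open, and for all $\theta\in\Theta$ and real $s$,*

$$E|\xi_\theta|^3\le3,\qquad|\chi_\theta(s)|^2\le1-s^2+s^4,\qquad|\chi_\theta(s)|^2\le\frac1{1+s^2/12}.$$

**Proof of Lemma 6.** Every tilted density is log-concave and so has exponentially decaying tails. Hence $\Theta$ is open. We use two known facts. A log-concave density on $[0,\infty)$ has moments $\mu_4\le6\mu_2^2$ (Karlin, Proschan and Barlow, 1961). A log-concave density on the line with variance 1 is bounded by 1 (Lovász and Vempala, 2007, Lemma 5.5).

Let $Y$ be the difference of two independent copies of $\xi_\theta$. It is symmetric and log-concave, with variance 2. The first fact, applied to $|Y|$, gives $2E\xi_\theta^4+6=EY^4\le24$. Thus $E|\xi_\theta|^3\le3$, and

$$|\chi_\theta(s)|^2=E\cos sY\le1-s^2+s^4 .$$

For the last bound we use a standard estimate for unimodal densities (see Ushakov, 1999). For $0<a<1$, the density of $\xi_\theta$ exceeds $a$ on an interval of some length $\ell(a)$. By the second fact, $\int_0^1\ell=1$. On $[0,\infty)$, the concave function $\sin(\min(x,\pi/2))$ dominates $|\sin x|$. For $s>0$, Jensen's inequality gives

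$$|\chi_\theta(s)|\le\frac2s\int_0^1\Big|\sin\frac{s\ell(a)}2\Big|\,da\le\frac2s\,\sin\frac{\min(s,\pi)}2 .$$

For $s\le\pi$, apply (5) with $\tau=s/2$. For $s>\pi$, note that $4/s^2\le1/(1+s^2/12)$ whenever $s^2\ge6$. ∎

**Proof of Theorem 2.** The moment condition of Lemma 5 holds in both cases. By that lemma and Theorem 1, it suffices to show that $|W-1|\le0.04$.

(a) Let $y\le n/4$, and put $P=\exp(-y/2+y^2/(2n))$. By Lemma 6, $|c|^n\le P\le e^{-3y/8}$, and hence $|c|^{n-2}\le e^{-y/3}$. Also $D\le P-e^{-y/2}\le y^2P/(2n)$. Together with Lemma 3, this gives

$$|D|\le\frac1n\Big(\frac{y^2}2+\frac{y^3}8\Big)e^{-y/3}.$$

For $k=2,3,4$, the maxima $(3k/e)^k$ of $y^ke^{-y/3}$ are less than $5$, $37$ and $380$. Therefore

$$|W-1|\le\frac{0.418}{n}\Big(\frac{9\cdot5+37}{2}+\frac{9\cdot37+380}{8}\Big)<\frac{55}n<0.04 .$$

Now let $y>n/4$. Lemma 6 gives $|D|\le2(1+y/(12n))^{-n/2}$. Since $9+y\le12n(1+y/(12n))$,

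$$|W-1|\le11n\,(49/48)^{1-n/2}\le11n\,e^{-n/100}<0.04 .$$

(b) Put $s=t/\sqrt n$. The variable $\xi_\theta$ has the same first two moments as a standard normal variable, whose third absolute moment is less than 2. By Taylor's formula,

$$|c-e^{-s^2/2}|\le\frac{(\kappa+2)|s|^3}6\le\frac{5\kappa|s|^3}{18}.$$

Both $|c|$ and $e^{-s^2/2}$ are at most $(1+s^2)^{-1/\kappa}$. Telescoping the difference of their $n$-th powers, we obtain

$$|D|\le\frac{5\kappa y^{3/2}}{18\sqrt n}\Big(1+\frac yn\Big)^{-(n-1)/\kappa}\le\frac{5\kappa y^{3/2}}{18\sqrt n}\Big(1+\frac y{5\kappa}\Big)^{-5/2},$$

where we used $n-1\ge n/2$ and $n\ge5\kappa$. As $(9+y)y^{3/2}\le(5\kappa+y)^{5/2}$, it follows that

$$|W-1|\le\frac{6.5\,\kappa^{7/2}}{\sqrt n}<0.04 .\qquad∎$$

Part (b) reaches beyond unimodal densities. The next lemma shows, for example, that it covers every density on a compact interval that has bounded variation and is bounded away from zero there.

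**Lemma 7.** *Let the density $f$ equal $wf_0$, where $f_0$ is a log-concave density, $1/\gamma\le w\le\gamma$, and $w$ has total variation at most $\gamma$. Then $f$ is $\kappa$-regular for some $\kappa$ that depends only on $\gamma$.*

**Proof of Lemma 7.** The densities $f$ and $f_0$ have the same open set $\Theta$. Fix a tilt, and change variables affinely so that the tilted version $p_0$ of $f_0$ is standardized. The tilted version of $f$ is $p=w_1p_0$, where $\gamma^{-2}\le w_1\le\gamma^2$ and $w_1$ has variation at most $\gamma^2$. The variance of $p$ thus lies in $[\gamma^{-2},\gamma^2]$, and its third absolute central moment is at most $8\cdot3\gamma^2$. This gives the moment condition.

We have $p\ge\gamma^{-2}p_0$. Since $p_0$ is unimodal and bounded by 1, the variation of $p$ is at most $3\gamma^2$. By Lemma 6 and integration by parts, the characteristic function $\psi$ of $p$ satisfies

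$$|\psi(s)|\le\min\Big(1-\gamma^{-2}\big(1-(1+s^2/12)^{-1/2}\big),\ \frac{3\gamma^2}{|s|}\Big).$$

Use the first bound for $|s|\le9\gamma^4$ and the second elsewhere. This gives $|\psi(s)|\le(1+s^2)^{-a}$ for some $a>0$ that depends only on $\gamma$. Standardizing $p$ rescales $s$ by a factor in $[1/\gamma,\gamma]$, after which the bound holds with $a/\gamma^2$ in place of $a$. ∎

### OTHER POSSIBLE METHODS.

One might hope to replace the moment generating function by draws from $f$ or evaluations of $f$. One might also hope to replace regularity by a condition such as bounded variation alone. Neither leads to bounded worst-case time. In the next theorem, algorithms may be randomized and adaptive, and may perform arbitrary measurable computations between queries.

**Theorem 3.** *Fix $n$, and consider an algorithm that makes at most $k$ queries on every run.*

(a) *Suppose that it generates $S_n$ exactly for every log-concave $f$ with mean 0 and variance 1. If each query is a draw from $f$, or a value of the density, distribution function or quantile function, then $k\ge n$.*

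(b) *Suppose that it generates $S_n$ exactly for every density $f$ on $[-1,3]$ of total variation at most 2, not necessarily standardized. If each query is the value of a real linear functional of $f$, then $k\ge n-1$.*

Direct summation attains the bound in (a). Part (b) applies to our black box, since each call supplies at most six real linear functionals.

**Proof of Theorem 3.** (a) We use the degree bound for decision trees (see Nisan and Szegedy, 1994). Let $\varphi$ be the standard normal density. Let $\eta\ne0$ be the third derivative of a smooth function with compact support in $(0,1)$. For $\varepsilon\in\{0,1\}^n$, put

$$f_\varepsilon(x)=\varphi(x)+\sum_{j=1}^n\varepsilon_j\,\eta(x-j).$$

If $\eta$ is scaled down enough, every $f_\varepsilon$ is a log-concave density with mean 0 and variance 1.

All these distribution functions agree at the integers. Hence a value of the density, distribution function or quantile function depends on at most one $\varepsilon_j$, whose index is determined by the argument. A draw is the quantile function evaluated at a fresh uniform variate.

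Once all random numbers are fixed, the algorithm is therefore a decision tree of depth at most $k$ in $\varepsilon$. Any function of its output is a multilinear polynomial in $\varepsilon$ of degree at most $k$. After averaging, the same is true of

$$E(e^{itS_n})=\Big(e^{-t^2/2}+\hat\eta(t)\sum_{j=1}^n\varepsilon_je^{ijt}\Big)^n,$$

where $\hat\eta$ is the Fourier transform of $\eta$. In the unique multilinear form of the right-hand side, the coefficient of $\varepsilon_1\cdots\varepsilon_n$ has modulus $n!\,|\hat\eta(t)|^n$. This is nonzero for some $t$, so $k\ge n$.

(b) Choose disjoint intervals $J_1,\dots,J_n$ in $[2,2+1/n]$ such that a sum of $n$ points of their union determines how many points came from each interval. Sufficiently short intervals with rationally independent centers will do. For $p$ in the probability simplex $\Delta\subset\mathbb R^n$, let $f_p$ spread mass $1-\delta$ uniformly over $[-1,1]$, and mass $\delta p_j$ uniformly over $J_j$. For small $\delta>0$, every $f_p$ has variation at most 2. Each query is an affine function of $p$.

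We have $S_n\ge2n$ exactly when all summands fall in the intervals $J_j$. In that case $S_n$ determines the set $O$ of indices of the intervals used. For all other outputs, put $O=\emptyset$. Almost surely $O\subseteq\{j:p_j>0\}$, and for interior $p$, $|O|=n$ with positive probability. By Fubini's theorem we can fix the random numbers of the algorithm so that its output set $O(p)$ has two properties:

1. For every face $F$ of $\Delta$, $O(p)$ is contained in the set of indices of the vertices of $F$, for almost all $p\in F$.
2. $|O(p)|=n$ on a subset of $\Delta$ of positive measure.

Here every face carries Lebesgue measure of its own dimension, and a vertex carries a unit mass.

We claim the following. Attach a set $\Lambda(F)$ to each face $F$ of a polytope $Q$. Suppose that a deterministic algorithm with at most $k$ affine queries satisfies $O(p)\subseteq\Lambda(F)$ almost everywhere on each face $F$. Then, for almost every $p\in Q$, there is a face $F$ of dimension at most $k$ with $O(p)\subseteq\Lambda(F)$.

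The proof is by induction on $k$. For $k=0$ the output is constant, and any vertex serves. For $k>0$, a first query that is constant on $Q$ can be deleted. Otherwise, for almost every possible answer $a$, the corresponding slice $Q_a$ avoids the vertices of $Q$. Its faces are the nonempty slices $F_a$ of the faces $F$, with $\dim F_a=\dim F-1$. By Fubini's theorem, the hypothesis holds on $Q_a$ with $\Lambda(F_a)=\Lambda(F)$, for almost every $a$. Apply the induction hypothesis on these slices and integrate over $a$. This proves the claim.

A face of $\Delta$ of dimension at most $k$ has at most $k+1$ vertices. The claim and properties 1 and 2 give $n\le k+1$. ∎

Theorem 3 concerns whole classes of densities, and leaves room for special generators for particular laws. Summands without exponential moments, such as Pareto variables, are not covered by our method. We have not tried to optimize the thresholds in Theorems 1 and 2, and we have not analyzed rounding errors.

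### REFERENCES.

O.E. Barndorff-Nielsen, "On a formula for the distribution of the maximum likelihood estimator," *Biometrika*, vol. 70, pp. 343-365, 1983.

S. Bubeck and R. Eldan, "The entropic barrier: exponential families, log-concave geometry, and self-concordance," *Mathematics of Operations Research*, vol. 44, pp. 264-276, 2019.

H.E. Daniels, "Saddlepoint approximations in statistics," *Annals of Mathematical Statistics*, vol. 25, pp. 631-650, 1954.

L. Devroye, *Non-Uniform Random Variate Generation*, Springer-Verlag, New York, 1986.

L. Devroye, "Generating sums in constant average time," *Proceedings of the 1988 Winter Simulation Conference*, 1988.

L. Devroye, "Random variate generation in one line of code," *Proceedings of the 1996 Winter Simulation Conference*, pp. 265-272, 1996.

L. Devroye, "The acceptance-complement method revisited," arXiv:2607.21275, 2026.

D. Greaves, "Extended one-liners for the gamma, Poisson, and binomial distributions," arXiv:2609.11539, 2026.

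J.L. Jensen, "Uniform saddlepoint approximations," *Advances in Applied Probability*, vol. 20, pp. 622-634, 1988.

J.L. Jensen, "Uniform saddlepoint approximations and log-concave densities," *Journal of the Royal Statistical Society, Series B*, vol. 53, pp. 157-172, 1991.

S. Karlin, F. Proschan and R.E. Barlow, "Moment inequalities of Pólya frequency functions," *Pacific Journal of Mathematics*, vol. 11, pp. 1023-1033, 1961.

R.A. Kronmal and A.V. Peterson, "A variant of the acceptance-rejection method for computer generation of random variables," *Journal of the American Statistical Association*, vol. 76, pp. 446-451, 1981.

L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms*, vol. 30, pp. 307-358, 2007.

N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, vol. 4, pp. 301-313, 1994.

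N.G. Ushakov, *Selected Topics in Characteristic Functions*, VSP, Utrecht, 1999.
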